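# ITERATED CONVEXIFICATION OF NORMAL CONES WITH APPLICATIONS TO NORMAL COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexified/Clarke normal cone to a closed subset of a reflexive Banach space is the closed convex hull of limits of Fréchet normals. We ask what happens when these two operations are repeated. Repetition produces cones $N_0\subset N_1\subset\ldots$ and normal compactness properties of orders $0,1,\ldots$, the first two being the known SNC and SCNC properties. Our main result is a pointwise stopping rule. If a set is normally compact of order $d$ at a point, and $N_{d+1}$ contains no $(d+1)$-dimensional subspace there, then $N_{d+1}$ is locally the smallest convex and robust cone containing the Fréchet normals. These hypotheses hold exactly when the set has a hypertangent up to a continuous correction in at most $d$ directions. In infinite-dimensional Hilbert spaces all the orders of compactness are different. In $\mathbb R^n$ with $n\ge2$, the largest number of steps needed is $n$ for closed sets and $n-1$ for closed semialgebraic sets. We also prove intersection rules of all orders under matching compactness and qualification conditions.

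**Keywords:** Variational analysis, convexified normal cone, robustness, sequential normal compactness, hypertangents, continuous selections

**Mathematical Subject Classification:** Primary 49J52, 49J53; Secondary 54C65

## 1 Introduction

This paper studies the geometry behind a compactness property that Mordukhovich, Nam and Phan [12] introduced for their convexified calculus of marginal functions. Let $\Omega$ be a closed subset of a reflexive Banach space $X$. It is *sequentially normally compact* (SNC) at $\bar x$ if every weakly null sequence of Fréchet normals, taken at points converging to $\bar x$, is norm null. It is *sequentially convexly normally compact* (SCNC) if the same holds for convex combinations of limiting normals.

It is shown in [12, Example 3.2] that SCNC is strictly stronger than SNC. By [12, Proposition 3.3], SCNC holds whenever $\Omega$ has a *hypertangent* at $\bar x$, that is, a vector $v$ such that

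$$x+tw\in\Omega\quad\text{for all }x\in\Omega\text{ near }\bar x,\ w\text{ near }v,\text{ and small }t>0.\tag{1.1}$$

As noted in [12], the converse fails because every subset of a finite-dimensional space is SCNC. This raises a first question. *Does an SCNC set have a hypertangent once finitely many directions may be corrected continuously?*

The definition of SCNC raises a second one. Limits of the sequences tested by SNC generate the convexified normal cone $N_1$ from the Fréchet normal cone $N_0$. Limits of the sequences tested by SCNC similarly generate a cone $N_2$, which has its own compactness property, and so on. *When does this process stop, and what does it produce?* It need not stop at $N_1$. Rockafellar [14] showed that the convexified normal cone is not *robust* (closed under limits) for the set $\{x_3=\pm x_1x_2\}$ in $\mathbb R^3$. He also showed that a closed subset of $\mathbb R^n$ has a hypertangent exactly when $N_1$ contains no line, and that $N_1$ is then robust.

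Both questions are governed by one theorem. Let $N_\infty$ be the smallest convex and robust cone containing the Fréchet normals. Theorem 4.3 states that the following are equivalent for each integer $d\ge0$:

- The set is normally compact of order $d$ at $\bar x$, and $N_{d+1}(\bar x;\Omega)$ contains no subspace of dimension $d+1$.
- The set has a hypertangent at $\bar x$ up to a continuous correction with values in a subspace of dimension at most $d$.

In this case $N_{d+1}=N_\infty$ around $\bar x$. Rockafellar's theorem corresponds to $d=0$, and SCNC is the compactness hypothesis for $d=1$. SCNC alone does not suffice, so the answer to the first question is negative. Even compactness of all finite orders does not suffice (Theorem 5.2).

Iterated limits of convex-valued mappings are known in selection theory. The closest result is due to Brown [3], who proved stabilization for mappings with values in $\mathbb R^d$, and it is a main tool below. Related processes occur in the Whitney extension problem; see Glaeser [7] and Klartag and Zobin [8]. Those bounds are expressed through the ambient dimension. Ours depends only on the largest subspace contained in one normal cone, so it survives in infinite dimensions. Further calculus based on SCNC can be found in [13]. We have not found the higher cones or their compactness properties in the literature.

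Section 2 collects the tools, and Section 3 defines the iterated cones. Section 4 proves the stopping rule and derives a coderivative criterion from it. Section 5 establishes sharpness and counts the steps needed in $\mathbb R^n$. Section 6 develops intersection rules and shows that the qualification condition of [12] does not preserve SCNC, while its analog for $N_2$ does.

## 2 Preliminaries from Variational and Set-Valued Analysis

Throughout, $X$ is a reflexive Banach space with closed unit ball $\mathbb B$, and $B_r(x)$ denotes an open ball. Sets $\Omega\subset X$ are closed; local closedness is enough, since all the notions below are local. For a finite-dimensional subspace $E\subset X$ with annihilator $E^\perp$, put
$$\mathbb B_E:=\mathbb B\cap E,\qquad\|x^*\|_E:=\max\{\langle x^*,e\rangle\mid e\in\mathbb B_E\}.$$
This seminorm is weakly continuous on $X^*$. For a cone $K\subset X^*$, its polar is $K^\circ:=\{v\in X\mid\langle x^*,v\rangle\le0\text{ for all }x^*\in K\}$. If $K$ is convex, $\operatorname{lin}K:=K\cap(-K)$ is its largest subspace.

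Given $K\colon\Omega\rightrightarrows X^*$, let $\operatorname{Lim\,sup}_{u\to x}K(u)$ consist of the weak limits of sequences $x_k^*\in K(x_k)$ with $x_k\to x$ in $\Omega$, where $x_k=x$ is allowed. We call $K$ *robust* on a relatively open set $O\subset\Omega$ if this limit is contained in $K(x)$ for each $x\in O$. The *Fréchet*, *limiting* and *convexified* normal cones are
$$\widehat N(x;\Omega):=\Big\{x^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le0\Big\},$$
$$N(x;\Omega):=\operatorname*{Lim\,sup}_{u\to x}\widehat N(u;\Omega),\qquad\overline N(x;\Omega):=\operatorname{clco}N(x;\Omega).$$
The *contingent cone* $T(x;\Omega)$ consists of the norm limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. The polar of $\overline N$ is the Clarke tangent cone [11, Theorem 3.57], and therefore
$$\overline N(x;\Omega)^\circ\subset T(x;\Omega)\subset\widehat N(x;\Omega)^\circ.\tag{2.1}$$

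Let $\Phi$ be a mapping from a metric space $P$ to closed convex, possibly empty, subsets of a Banach space. Its *derived mapping* is
$$\Phi'(p):=\{e\in\Phi(p)\mid\operatorname{dist}(e;\Phi(q))\to0\text{ as }q\to p\}.$$
It also has closed convex values, and $\Phi'=\Phi$ means that $\Phi$ is lower semicontinuous. Put $\Phi^{(0)}:=\Phi$ and $\Phi^{(i+1)}:=(\Phi^{(i)})'$.

We use two classical facts.

- **Michael's theorem** [10]. If $\Phi'=\Phi$ and all the values are nonempty, then each point of the graph of $\Phi$ lies on a continuous selection.
- **The Eberlein–Šmulian theorem** in its strong form [9, Section 2.8]. In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set.

The next result is Brown's [3]. We include a short proof.

**Lemma 2.1 (stabilization of derived mappings).** *Let the values of $\Phi$ be closed convex subsets of an affine space of dimension at most $d$. If all the values of $\Phi^{(d)}$ are nonempty, then $\Phi^{(d+1)}=\Phi^{(d)}$.*

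**Proof.** We use induction on $d$, the case $d=0$ being trivial. Fix $e\in\Phi^{(d)}(p)$ and $\varepsilon>0$. On some open neighborhood $O$ of $p$, all the values of $\Phi^{(d-1)}$ meet the closed $\varepsilon$-ball around $e$. It suffices to show that $\Phi^{(d)}(q)$ meets this ball for every $q\in O$.

Suppose it does not. Then the ball and the nonempty set $\Phi^{(d)}(q)$ lie strictly on opposite sides of a hyperplane $H$. On an open neighborhood $O'\subset O$ of $q$, each value of $\Phi^{(d-1)}$ thus has points strictly on both sides of $H$. Put $\Psi:=\Phi\cap H$ on $O'$. We claim that
$$\Psi^{(i)}=\Phi^{(i)}\cap H\quad\text{on }O'\text{ for }0\le i\le d-1.$$

Assume this for some $i<d-1$. The inclusion "$\subset$" for $i+1$ is clear. For the opposite one, take $h\in\Phi^{(i+1)}(r)\cap H$ and $r_k\to r$ in $O'$, and choose $h^\pm\in\Phi^{(i+1)}(r)$ strictly on the two sides of $H$. There are $h_k,h_k^\pm\in\Phi^{(i)}(r_k)$ converging to $h,h^\pm$. For large $k$, one of the segments $[h_k,h_k^\pm]$ meets $H$, and the intersection points tend to $h$. This proves the claim.

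By convexity, $\Psi^{(d-1)}$ has nonempty values. The induction hypothesis gives $\Psi^{(d)}(q)\ne\emptyset$, which contradicts $\Psi^{(d)}(q)\subset\Phi^{(d)}(q)\cap H=\emptyset$. $\triangle$

We also need two standard polarity relations.

**Lemma 2.2 (polarity).**

(i) *If the values of $K\colon\Omega\rightrightarrows X^*$ are closed convex cones, then $\big(\operatorname{Lim\,sup}_{u\to x}K(u)\big)^\circ=(K^\circ)'(x)$.*

(ii) *Let $K\subset X^*$ be a closed convex cone, $\dim E<\infty$, $v\in X$, and $\eta>0$. Then $v+\eta\mathbb B\subset K^\circ+\mathbb B_E$ if and only if*
$$\langle x^*,v\rangle+\eta\|x^*\|\le\|x^*\|_E\quad\text{for all }x^*\in K.$$

**Proof.** For (i), use the formula
$$\operatorname{dist}(v;K(u)^\circ)=\max\{\langle x^*,v\rangle\mid x^*\in K(u),\ \|x^*\|\le1\}.$$
If this distance tends to zero along all sequences $u_k\to x$, then $v$ is polar to the outer limit, because weakly convergent sequences are bounded. Otherwise a subsequence of maximizers converges weakly to an element $x^*$ of the outer limit with $\langle x^*,v\rangle>0$.

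For (ii), note that $K^\circ+\mathbb B_E$ is closed and convex. Its support function equals $\|\cdot\|_E$ on $K$ and $\infty$ elsewhere. $\triangle$

## 3 Iterated Normals and Normal Compactness of Higher Orders

This section introduces the cones and compactness properties under study and describes them in the primal space.

**Definition 3.1 (iterated and robust normal cones).** Put $N_0:=\widehat N$ and
$$N_{j+1}(x;\Omega):=\operatorname{clco}\operatorname*{Lim\,sup}_{u\to x}N_j(u;\Omega),\qquad j=0,1,\ldots.$$
The ROBUST CONVEX NORMAL CONE $N_\infty(\cdot\,;\Omega)$ is the pointwise intersection of all robust mappings on $\Omega$ whose values are closed convex cones containing $\widehat N(\cdot\,;\Omega)$. For $0\le j\le\infty$, put $T_j:=N_j^\circ$.

We omit $\Omega$ when it is clear, and we set $\infty+1:=\infty$. The mapping $N_\infty$ is itself robust. By induction and Lemma 2.2(i),
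$$\widehat N=N_0\subset N_1=\overline N\subset N_2\subset\ldots\subset N_\infty,\qquad T_{j+1}=T_j'.\tag{3.1}$$
For convex sets all these normal cones coincide, since $\widehat N$ is already robust.

By a *tangent field* on a relatively open set $O\subset\Omega$ we mean a continuous mapping $V\colon O\to X$ with $V(x)\in T(x;\Omega)$ for all $x\in O$.

**Proposition 3.2 (robust normals and tangent fields).** *Let $O\subset\Omega$ be relatively open.*

(i) *If $K$ is robust on $O$ and its values there are closed convex cones containing $\widehat N$, then $N_\infty\subset K$ on $O$.*

(ii) *On $O$, the continuous selections of $T_0$, the tangent fields, and the continuous selections of $T_\infty$ are the same mappings. For $x\in O$, the cone $T_\infty(x)$ is the set of their values at $x$.*

**Proof.** Extending $K$ by $X^*$ outside $O$ gives a robust mapping on $\Omega$, which proves (i).

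By (2.1) we have $T_\infty\subset T\subset T_0$. If $V$ is a continuous selection of $T_0$, then (i) applies to $K(x):=\{x^*\mid\langle x^*,V(x)\rangle\le0\}$. Hence $V$ is a selection of $T_\infty$. The last assertion follows from $T_\infty'=T_\infty$ and Michael's theorem. $\triangle$

In particular, for a smooth cost $f$ the condition $-\nabla f(\bar x)\in N_\infty(\bar x)$ says that no tangent field is a descent direction for $f$ at $\bar x$.

**Definition 3.3 (normal compactness of order $j$).** Given $0\le j\le\infty$, the set $\Omega$ is $\mathrm{SNC}_j$ at $\bar x\in\Omega$ if
$$\big[x_k\to\bar x\text{ in }\Omega,\ \ x_k^*\in N_j(x_k),\ \ x_k^*\xrightarrow{w}0\big]\Longrightarrow\|x_k^*\|\to0.\tag{3.2}$$

Thus $\mathrm{SNC}_0$ is SNC. Since $\operatorname{co}N$ is norm dense in $N_1$, the property $\mathrm{SNC}_1$ is SCNC. Each order implies the lower ones.

**Lemma 3.4 (cluster points of unit normals).** *Let $\Omega$ be $\mathrm{SNC}_j$ at $\bar x$, where $0\le j\le\infty$. There is a weakly compact set $W\subset N_{j+1}(\bar x)\setminus\{0\}$ with the following property. If $p\colon X^*\to\mathbb R$ is weakly continuous, positively homogeneous, and positive on $W$, then for some $\eta>0$*
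$$\eta\|x^*\|\le p(x^*)\quad\text{for all }x\in\Omega\text{ near }\bar x\text{ and }x^*\in N_j(x).$$

**Proof.** Let $W_r$ be the weak closure of the set of unit vectors in the cones $N_j(x)$ with $x\in\Omega\cap B_r(\bar x)$. Put $W:=\bigcap_{r>0}W_r$. If $x^*\in W$, then $(x^*,0)$ lies in the weak closure of the bounded set
$$\big\{(u^*,\|x-\bar x\|)\ \big|\ x\in\Omega\cap B_1(\bar x),\ u^*\in N_j(x),\ \|u^*\|=1\big\}.$$
By the Eberlein–Šmulian theorem, $x^*$ is a weak limit of unit vectors $x_k^*\in N_j(x_k)$ with $x_k\to\bar x$. Hence $x^*\in N_{j+1}(\bar x)$, and $x^*\ne0$ by (3.2).

Choose $\eta>0$ with $p>\eta$ on $W$. The nested weakly compact sets $W_r\cap\{p\le\eta\}$ have empty intersection, so one of them is empty. $\triangle$

**Proposition 3.5 (primal form of normal compactness).** *The set $\Omega$ is $\mathrm{SNC}_j$ at $\bar x$ if and only if there are $\eta>0$ and a finite-dimensional subspace $F$ such that*
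$$\eta\mathbb B\subset T_j(x)+\mathbb B_F\quad\text{for all }x\in\Omega\text{ near }\bar x.$$
*In this case $\Omega$ is $\mathrm{SNC}_j$ at all its points near $\bar x$.*

**Proof.** By Lemma 2.2(ii), the inclusion means that $\eta\|x^*\|\le\|x^*\|_F$ on $N_j(x)$. This implies (3.2) at all nearby points.

Conversely, each element of the set $W$ in Lemma 3.4 is nonzero at some vector. By weak compactness, finitely many vectors serve all of $W$. Let $F$ be their span and take $p:=\|\cdot\|_F$. $\triangle$

For $j=0$, this is the known passage from sequential to topological normal compactness; cf. [6].

## 4 Corrected Hypertangents and the Stopping Rule

Proposition 3.5 shows that SCNC allows each small vector to be made a Clarke tangent by a bounded finite-dimensional correction. We now determine when a correction can be chosen continuously.

**Definition 4.1 (hypertangents modulo a subspace).** Let $E\subset X$ be a finite-dimensional subspace. A vector $v$ is a HYPERTANGENT MODULO $E$ to $\Omega$ at $\bar x$ if there are $\delta>0$ and a continuous mapping $\sigma\colon(\Omega\cap B_\delta(\bar x))\times B_\delta(v)\to E$ such that $\sigma(\bar x,v)=0$ and
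$$w+\sigma(x,w)\in T(x;\Omega)\quad\text{for all }x\in\Omega\cap B_\delta(\bar x),\ w\in B_\delta(v).$$

The name is justified by Nagumo's theorem. In a Banach space, a tangent field with relatively compact range has a local trajectory in $\Omega$ from every point of its domain [4, Chapter 3]. Our fields have such a range for small $\delta$, and their trajectories have the form $x+tw+e(t)$ with $e(t)\in E$. For $E=\{0\}$ we recover (1.1).

**Lemma 4.2 (from bounded to continuous corrections).** *Let $\dim E\le d$ and $v\in T_d(\bar x)$. Suppose that for some $\eta,r>0$*
$$v+\eta\mathbb B\subset T_d(x)+\mathbb B_E\quad\text{for all }x\in\Omega\cap B_r(\bar x).\tag{4.1}$$
*Then $v$ is a hypertangent modulo $E$ at $\bar x$.*

**Proof.** On the metric space $P:=(\Omega\cap B_r(\bar x))\times B_\eta(v)$, define
$$\Phi_i(x,w):=\{e\in E\mid w+e\in T_i(x)\},\qquad0\le i\le d.$$
These sets are closed and convex. They all meet $\mathbb B_E$, by (4.1) and $T_d\subset T_i$.

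We show that $\Phi_i'=\Phi_{i+1}$ for $i<d$. The inclusion "$\subset$" follows from (3.1) by keeping $w$ fixed. Conversely, let $e\in\Phi_{i+1}(x,w)$ and $(x_k,w_k)\to(x,w)$ in $P$. By (3.1), there are $r_k\to0$ in $X$ with
$$w_k+e+r_k\in T_i(x_k).$$
If $r_k=0$, then $e\in\Phi_i(x_k,w_k)$. For the other indices, fix $\rho>0$ such that $w_k+\rho\mathbb B\subset v+\eta\mathbb B$ for large $k$. Then (4.1) gives $b_k\in\mathbb B_E$ with
$$w_k-\rho\frac{r_k}{\|r_k\|}+b_k\in T_i(x_k).$$
In the convex combination of these two vectors with weights proportional to $\rho$ and $\|r_k\|$, the multiples of $r_k$ cancel. Thus
$$\frac{\rho e+\|r_k\|b_k}{\rho+\|r_k\|}\in\Phi_i(x_k,w_k).$$
These points tend to $e$, so $e\in\Phi_i'(x,w)$.

Consequently $\Phi_0^{(d)}=\Phi_d$ has nonempty values, and it is lower semicontinuous by Lemma 2.1. Since $0\in\Phi_d(\bar x,v)$, Michael's theorem gives a continuous selection $\sigma$ of $\Phi_d$ with $\sigma(\bar x,v)=0$. For each $w$, the mapping $w+\sigma(\cdot,w)$ is a continuous selection of $T_0$. It is therefore a tangent field by Proposition 3.2(ii). $\triangle$

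We can now prove the main result.

**Theorem 4.3 (stopping rule and its geometric form).** *Let $\Omega$ be a closed subset of a reflexive Banach space, let $\bar x\in\Omega$, and let $d\ge0$ be an integer. The following are equivalent:*

(a) *$\Omega$ is $\mathrm{SNC}_d$ at $\bar x$ and $\dim\operatorname{lin}N_{d+1}(\bar x;\Omega)\le d$.*

(b) *$\Omega$ has a hypertangent at $\bar x$ modulo a subspace of dimension at most $d$.*

(c) *$\Omega$ is $\mathrm{SNC}_\infty$ at $\bar x$ and $\dim\operatorname{lin}N_\infty(\bar x;\Omega)\le d$.*

*If they hold, then*
$$N_{d+1}(x;\Omega)=N_\infty(x;\Omega)\quad\text{for all }x\in\Omega\text{ near }\bar x.\tag{4.2}$$

**Proof.** Assume (a), and put $L:=\operatorname{lin}N_{d+1}(\bar x)$. Vectors biorthogonal to a basis of $L$ span a subspace $E\subset X$ with $\dim E\le d$ and $L\cap E^\perp=\{0\}$. Take $W$ from Lemma 3.4 with $j=d$.

If $x^*\in W\cap E^\perp$, then $x^*\notin L$, and so $-x^*\notin N_{d+1}(\bar x)$. By separation, $x^*$ is negative at some vector of $T_{d+1}(\bar x)$. By weak compactness, finitely many such vectors serve all of $W\cap E^\perp$. Their sum $v_0\in T_{d+1}(\bar x)$ satisfies
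$$\langle x^*,v_0\rangle<0\quad\text{for all }x^*\in W\cap E^\perp.$$
If this set is empty, put $v_0:=0$.

Take any $u\in T_{d+1}(\bar x)$ and $s>0$, and define
$$v:=u+sv_0,\qquad p(x^*):=\|x^*\|_E+\langle x^*,-v\rangle.$$
Both terms of $p$ are nonnegative on $W$. The first vanishes only on $E^\perp$, where the second is positive. Lemma 3.4 and Lemma 2.2(ii) therefore give (4.1). By Lemma 4.2, $v$ is a hypertangent modulo $E$, which proves (b).

Moreover, $v\in T_\infty(\bar x)$ by Proposition 3.2(ii). Letting $s\downarrow0$ gives $T_{d+1}(\bar x)\subset T_\infty(\bar x)$. Thus (a) also implies
$$N_{d+1}(\bar x)=N_\infty(\bar x).\tag{4.3}$$

Next assume (b), and decrease $\delta$ so that $\|\sigma\|\le1$. For $0<\eta<\delta$ and $x\in\Omega\cap B_\delta(\bar x)$, Proposition 3.2(ii) gives $v+\eta\mathbb B\subset T_\infty(x)+\mathbb B_E$. Equivalently,
$$\langle x^*,v\rangle+\eta\|x^*\|\le\|x^*\|_E\quad\text{for all }x^*\in N_\infty(x).$$
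This estimate yields $\mathrm{SNC}_\infty$ at every point of $\Omega\cap B_\delta(\bar x)$. If $x^*\in\operatorname{lin}N_\infty(x)$, applying it to $\pm x^*$ gives $\eta\|x^*\|\le\|x^*\|_E$. Restriction to $E$ is therefore injective on $\operatorname{lin}N_\infty(x)$, whose dimension is then at most $d$. So (c) holds at all points of $\Omega$ near $\bar x$.

Finally, (c) implies (a) by (3.1). Hence (a) also holds at all nearby points, and (4.3) applied at those points gives (4.2). $\triangle$

The first consequence identifies the compactness property for which [12, Proposition 3.3] has a converse. It also shows that continuing the iteration transfinitely creates no further compactness properties.

**Corollary 4.4 (normal compactness of infinite order).** *The following are equivalent at $\bar x\in\Omega$:*

(a) *$\Omega$ is $\mathrm{SNC}_\infty$.*

(b) *Implication (3.2) holds for all sequences $x_k^*\in\bigcup_{j<\infty}N_j(x_k)$.*

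(c) *$\Omega$ has a hypertangent modulo some finite-dimensional subspace.*

*In this case the iteration stops after finitely many steps on a neighborhood of $\bar x$.*

**Proof.** Clearly (a) implies (b), and (c) implies (a) by Theorem 4.3.

Assume (b), and consider the subspace $L:=\bigcup_{j<\infty}\operatorname{lin}N_j(\bar x)$. If it were infinite-dimensional, it would contain a bounded sequence with mutual distances at least $1/2$. Consecutive differences of a weakly convergent subsequence would then violate (b). Thus $d:=\dim L$ is finite, and condition (a) of Theorem 4.3 holds. This gives (c) and the last assertion. $\triangle$

The second consequence concerns parametric systems $y\in G(x)$, such as the constraint mappings and solution maps of [12]. It tells when an admissible velocity of $y$ can be chosen continuously in terms of the current point and the velocity of the parameter. Define
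$$D_j^*G(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_j((\bar x,\bar y);\operatorname{gph}G)\},$$
so that $D_1^*$ is the convexified coderivative of [12].

**Corollary 4.5 (coderivative criterion for continuous velocity rules).** *Let $G\colon X\rightrightarrows\mathbb R^m$ have closed graph, and let $(\bar x,\bar y)\in\operatorname{gph}G$. The following are equivalent:*

(a) *$\operatorname{gph}G$ is $\mathrm{SNC}_m$ at $(\bar x,\bar y)$ and $D^*_{m+1}G(\bar x,\bar y)(0)=\{0\}$.*

(b) *There are $c>0$, a relatively open neighborhood $O$ of $(\bar x,\bar y)$ in $\operatorname{gph}G$, and a continuous mapping $\tau\colon O\times X\to\mathbb R^m$ such that on $O\times X$*
$$\|\tau(x,y,w)\|\le c\|w\|\quad\text{and}\quad(w,\tau(x,y,w))\in T((x,y);\operatorname{gph}G).$$

**Proof.** Identify $E:=\{0\}\times\mathbb R^m$ with $\mathbb R^m$. Under (a), Lemma 3.4 applies with $j=m$ and $p=\|\cdot\|_E$. By Lemmas 2.2(ii) and 4.2, the zero vector is a hypertangent modulo $E$. We may assume that the corresponding $\sigma$ is bounded. For a small $\eta>0$, put
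$$\tau(x,y,w):=\frac{\|w\|}{\eta}\,\sigma\Big((x,y),\Big(\frac{\eta w}{\|w\|},0\Big)\Big),\qquad\tau(x,y,0):=0.$$
This mapping satisfies (b).

Conversely, (b) and Proposition 3.2(ii) give $\|x^*\|\le c\|y^*\|$ for all $(x^*,y^*)\in N_\infty((x,y);\operatorname{gph}G)$ with $(x,y)\in O$. This implies (a). $\triangle$

**Remark 4.6 (comparison with known results).** For $d=0$, Theorem 4.3 recovers the characterization of hypertangents in [14], whose infinite-dimensional versions under compactness assumptions go back to [2]. Each $d\ge1$ covers sets whose convexified normal cones contain lines. A direct application of Lemma 2.1 to $T_0$ gives $N_n=N_\infty$ in $\mathbb R^n$ and gives no information in infinite dimensions. Theorem 4.3 bounds the number of steps independently of $\dim X$.

## 5 Sharpness and the Number of Steps

All our examples come from one operation, modeled on Rockafellar's set $\{x_3=\pm x_1x_2\}$, that delays the iteration by one step.

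Let $g$ be a continuously Fréchet differentiable function on an open set $U\subset X$, with zero set $Z(g)$. Define its *double* by
$$(\Sigma g)(x,z):=z^2-g(x)^2,\qquad(x,z)\in U\times\mathbb R.$$
Then $Z(\Sigma g)$ is the union of the graphs of $g$ and $-g$, and it has empty interior. For $x\in Z(g)$, put
$$M_0(x;g):=\mathbb R\nabla g(x),\qquad M_{j+1}(x;g):=\operatorname{clco}\operatorname*{Lim\,sup}_{u\to x,\ u\in Z(g)}M_j(u;g).$$
These are increasing closed subspaces. Call $g$ *$j$-compact* at $\bar x\in Z(g)$ if (3.2) holds on $Z(g)$ with $M_j$ in place of $N_j$.

**Lemma 5.1 (doubling shifts the order by one).** *Let $\bar x\in Z(g)$, and let $j\ge0$ be an integer.*

(i) *At $(\bar x,0)$, the set $Z(\Sigma g)$ is SNC and the function $\Sigma g$ is $0$-compact.*

(ii) *We have $N_{j+1}((\bar x,0);Z(\Sigma g))=M_j(\bar x;g)\times\mathbb R$. The set $Z(\Sigma g)$ is $\mathrm{SNC}_{j+1}$ at $(\bar x,0)$ if and only if $g$ is $j$-compact at $\bar x$.*

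(iii) *If $Z(g)$ has empty interior, then $M_{j+1}(\cdot\,;\Sigma g)=N_{j+1}(\cdot\,;Z(\Sigma g))$ everywhere on $Z(\Sigma g)$.*

**Proof.** Write $\Omega:=Z(\Sigma g)$ and $\ell_\pm(x):=\mathbb R(\mp\nabla g(x),1)$. A Fréchet normal to $\Omega$ at $(x,z)$ is a Fréchet normal to a graph through that point. It therefore lies in $\ell_+(x)\cup\ell_-(x)$, and so does $\nabla(\Sigma g)(x,z)$. If $x_k\to x$, any weakly convergent sequence from $\ell_+(x_k)$, or from $\ell_-(x_k)$, converges in norm, because its last coordinates converge. This proves (i).

Near a point $(x,z)\in\Omega$ with $z\ne0$, the set $\Omega$ is a single smooth graph. All the cones $N_i$ and $M_i(\cdot\,;\Sigma g)$ at that point equal its normal line $\ell_\pm(x)$.

Now let $x\in Z(g)$. By the first paragraph,
$$N_1((x,0);\Omega)\subset\ell_+(x)+\ell_-(x)=M_0(x;g)\times\mathbb R.$$
If $x$ is a limit of points where $g\ne0$, both lines are limits of normal lines, so equality holds. The same argument then gives this value for $M_1((x,0);\Sigma g)$. If $x$ is interior to $Z(g)$, then $\nabla g(x)=0$ and $\Omega$ is locally the hyperplane $z=0$, so equality for $N_1$ holds again. This proves the formula in (ii) and assertion (iii) for $j=0$. Assertion (iii) for larger $j$ follows because both sides obey the same recursion.

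Suppose the formula in (ii) holds for $j$ at all points of $Z(g)$. Sequences of points with $z\ne0$ contribute to $N_{j+2}((x,0);\Omega)$ only elements of $M_0(x;g)\times\mathbb R$. Sequences in $Z(g)\times\{0\}$ contribute exactly $\big(\operatorname{Lim\,sup}_{u\to x}M_j(u;g)\big)\times\mathbb R$. Taking the closed convex hull gives the formula for $j+1$. Splitting sequences in the same way proves the equivalence in (ii). $\triangle$

If $Z(g)$ has empty interior, repeated use of the lemma gives
$$N_{i+j}((\bar x,0);Z(\Sigma^jg))=M_i(\bar x;g)\times\mathbb R^j\qquad(i\ge0,\ j\ge1).\tag{5.1}$$
It also shows that $Z(\Sigma^jg)$ is $\mathrm{SNC}_{i+j}$ at $(\bar x,0)$ exactly when $g$ is $i$-compact at $\bar x$.

**Theorem 5.2 (strict hierarchy of normal compactness).**

(i) *Let $H$ be an infinite-dimensional Hilbert space, and let $j\ge1$ be an integer. There is a continuous polynomial on $H$ whose zero set is $\mathrm{SNC}_j$ but not $\mathrm{SNC}_{j+1}$ at the origin. For this set, $N_j(0)$ is a $j$-dimensional subspace and $N_{j+1}(0)=H$.*

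(ii) *There is a closed subset of $\ell^2$ that is $\mathrm{SNC}_j$ at the origin for every finite $j$ and satisfies $N_j(0)=\operatorname{span}\{e_1,\ldots,e_j\}$ for all $j\ge1$.*

*In both cases every tangent field vanishes at the origin, and there is no hypertangent at the origin modulo any finite-dimensional subspace.*

**Proof.** For (i), take $g(x,y):=y^2-\|x\|^2$ on $H\times\mathbb R$. Its zero set is the symmetrization of the set in [12, Example 3.2]. On $Z(g)$, the two components of $\nabla g=(-2x,2y)$ have equal norms, so $g$ is $0$-compact at the origin. Also $M_0(0;g)=\{0\}$. The subspace $M_1(0;g)$ contains $(u,1)$ for every unit vector $u$, so it is the whole space. By (5.1) and the sentence following it, the polynomial $\Sigma^jg$ has the required properties on $H\times\mathbb R^{j+1}$, which is isometric to $H$.

For (ii), we construct a function equal to its own double. Let $U:=B_{1/4}(0)\subset\ell^2$ and $Sx:=(x_2,x_3,\ldots)$. Let $\mathcal G$ consist of the functions $g\in C^1(U)$ with $\|g\|_\infty\le1/8$ and $\|\nabla g\|_\infty\le1$. This set is complete in the norm $8\|g\|_\infty+\|\nabla g\|_\infty$. Define
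$$(\Gamma g)(x):=x_1^2-g(Sx)^2.$$
For $g,h\in\mathcal G$ we have $\|\Gamma g\|_\infty\le1/16$ and $\|\nabla\Gamma g\|_\infty\le3/4$, as well as
$$\|\Gamma g-\Gamma h\|_\infty\le\tfrac14\|g-h\|_\infty,\qquad\|\nabla\Gamma g-\nabla\Gamma h\|_\infty\le2\|g-h\|_\infty+\tfrac14\|\nabla g-\nabla h\|_\infty.$$
Thus $\Gamma$ is a contraction of $\mathcal G$ with constant $1/2$. Its fixed point $g$ coincides on $U$ with $\Sigma g$ under the isometry $x\mapsto(Sx,x_1)$.

The equation $g(0)=-g(0)^2$ forces $g(0)=0$, and then $\nabla g(0)=0$. Being a double, $g$ is $0$-compact at the origin, and $Z(g)$ has empty interior. Lemma 5.1 now shows by induction that $g$ is $j$-compact at the origin, with $M_j(0;g)=\operatorname{span}\{e_1,\ldots,e_j\}$. By part (iii) of that lemma, $\Omega:=Z(g)\cap\frac18\mathbb B$ is the required set.

In both cases $N_\infty(0)$ is the whole space. The final assertion follows from Proposition 3.2 and Corollary 4.4. $\triangle$

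Part (i) shows that $N_{d+1}$ cannot be replaced by $N_d$ in Theorem 4.3(a) when $d\ge1$. Viewing $Z(\Sigma^mg)$ as the graph of a mapping into $\mathbb R^m$ shows that $D^*_{m+1}$ cannot be replaced by $D^*_m$ in Corollary 4.5. The next example shows the role of SCNC itself.

**Example 5.3 (SNC cannot replace SCNC when $d=1$).** In $\ell^2$, put $p_k:=2^{-k}e_1$, $r_k:=2^{-k-2}$, and
$$g(x):=\sum_{k\ge2}\big(\max\{r_k^2-\|x-p_k\|^2,0\}\big)^2\,\langle e_k,x-p_k\rangle\,\langle e_k+k^{-1}e_1,x-p_k\rangle.$$
The summands have disjoint supports. The series and its gradients converge uniformly, so $g\in C^1$.

At a zero of $g$ in $B_{r_k}(p_k)$, the gradient is a multiple of $e_k$ or of $e_k+k^{-1}e_1$. At all other zeros it vanishes. Both sequences of vectors are weakly null, so $M_1(0;g)=\{0\}$. On the other hand, both directions occur arbitrarily close to $p_k$. Hence $e_1\in M_1(p_k;g)$ for all $k$, and so $e_1\in M_2(0;g)$.

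By Lemma 5.1, the set $Z(\Sigma g)$ is SNC at the origin and $N_2(0)$ is the line $\{0\}\times\mathbb R$. Nevertheless $(e_1,0)\in N_3(0)$, so (4.2) fails for $d=1$.

We turn to finite dimensions. Besides standard semialgebraic geometry [1], we use a theorem of Daniilidis and Pang [5]: a closed-valued semialgebraic mapping on a semialgebraic set $S$ is continuous relative to $S$ outside a semialgebraic subset of dimension less than $\dim S$.

**Theorem 5.4 (exact number of steps in finite dimensions).** *Let $n\ge2$.*

(i) *Every closed set in $\mathbb R^n$ satisfies $N_n=N_\infty$. There is a union of two $C^\infty$ hypersurfaces with $N_{n-1}(0)\ne N_n(0)$.*

(ii) *Every closed semialgebraic set in $\mathbb R^n$ satisfies $N_{n-1}=N_\infty$. There is a real algebraic set with $N_{n-2}(0)\ne N_{n-1}(0)$.*

**Proof.** The equality in (i) is Lemma 2.1 applied to $T_0$, since all the cones $T_j$ contain the origin. For the example, take $g(t):=e^{-1/t^2}\sin(1/t)$ with $g(0):=0$. Its simple zeros accumulate at the origin, so $M_0(0;g)=\{0\}$ and $M_1(0;g)=\mathbb R$. By (5.1), the set $Z(\Sigma^{n-1}g)$ has $N_{n-1}(0)=\{0\}\times\mathbb R^{n-1}$ and $N_n(0)=\mathbb R^n$.

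Now let $\Omega$ be semialgebraic. By the Tarski–Seidenberg and Carathéodory theorems, all the mappings $N_j$, including $N_\infty=N_n$, are semialgebraic. So are the sets
$$D_j:=\{x\in\Omega\mid N_j(x)\ne N_\infty(x)\}.$$
We show by induction that $\dim D_j\le n-2-j$, where a negative bound means that $D_j$ is empty.

Take a semialgebraic $C^1$ stratification of $\mathbb R^n$ compatible with $\Omega$. Outside a closed set of dimension at most $n-2$, the set $\Omega$ is locally the whole space, a $C^1$ hypersurface, or one closed side of such a hypersurface. There $N_0$ is robust, and it equals $N_\infty$ by Proposition 3.2(i). This settles $j=0$.

For the induction step we may assume that $S:=\operatorname{cl}D_j$ is nonempty. By [5], there is a closed semialgebraic set $S'\subset S$ with $\dim S'<\dim S$ outside which $N_{j+1}|_S$ is continuous. Let $x_k\to x\in\Omega\setminus S'$ and $x_k^*\to x^*$ with $x_k^*\in N_{j+1}(x_k)$.

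- If $x_k\in S$ infinitely often, continuity gives $x^*\in N_{j+1}(x)$.
- Otherwise $N_{j+1}(x_k)=N_j(x_k)$ for large $k$, and $x^*\in N_{j+1}(x)$ by definition.

Thus $N_{j+1}$ is robust on $\Omega\setminus S'$, and Proposition 3.2(i) gives $D_{j+1}\subset S'$. This completes the induction, and $D_{n-1}=\emptyset$ follows.

For the example in (ii), take $g(s,t):=st$, for which $M_0(0;g)=\{0\}$ and $M_1(0;g)=\mathbb R^2$. If $n=2$, the set $Z(g)$ has $N_0(0)=\{0\}$ and $N_1(0)=\mathbb R^2$. If $n\ge3$, then (5.1) gives $N_{n-2}(0)=\{0\}\times\mathbb R^{n-2}$ and $N_{n-1}(0)=\mathbb R^n$ for the set $Z(\Sigma^{n-2}g)$. $\triangle$

For $n=3$, the last set is Rockafellar's example.

## 6 Convexified Calculus of Higher Orders

This section extends the intersection rule of [12] to all orders and gives a condition under which normal compactness passes to intersections. For closed sets $\Omega_1,\Omega_2\subset X$ and $\bar x\in\Omega:=\Omega_1\cap\Omega_2$, consider the qualification condition
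$$N_j(\bar x;\Omega_1)\cap[-N_j(\bar x;\Omega_2)]=\{0\}.\tag{$\mathrm Q_j$}$$

**Theorem 6.1 (intersection rules and preservation of compactness).** *Let $1\le j\le\infty$.*

(i) *If $\Omega_1$ is $\mathrm{SNC}_j$ at $\bar x$ and $(\mathrm Q_j)$ holds, then*
$$N_j(\bar x;\Omega)\subset N_j(\bar x;\Omega_1)+N_j(\bar x;\Omega_2).\tag{6.1}$$
*For $j=\infty$, the hypotheses and the conclusion persist at all points of $\Omega$ near $\bar x$.*

(ii) *If both sets are $\mathrm{SNC}_j$ at $\bar x$ and $(\mathrm Q_{j+1})$ holds, then $\Omega$ is $\mathrm{SNC}_j$ at $\bar x$.*

**Proof.** We start with an estimate. Suppose that $\Omega_1$ is $\mathrm{SNC}_i$ at $\bar x$ and that $(\mathrm Q_{i+1})$ holds, where $1\le i\le\infty$. Then there is $c>0$ such that, for all $x\in\Omega$ near $\bar x$,
$$\|u^*\|\le c\|u^*+v^*\|\quad\text{whenever }u^*\in N_i(x;\Omega_1),\ v^*\in N_i(x;\Omega_2).\tag{6.2}$$
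Indeed, otherwise there are such normals at points $x_k\to\bar x$ with $\|u_k^*\|=1$ and $\|u_k^*+v_k^*\|\to0$. A subsequence of $u_k^*$ converges weakly, and its limit is zero by $(\mathrm Q_{i+1})$. This contradicts $\mathrm{SNC}_i$. By (6.2) and Proposition 3.5, the hypotheses of (i) of order $i$ then hold at every point of $\Omega$ near $\bar x$.

Assertion (i) for $j=1$ is [12, Theorem 5.7]. Let $2\le j<\infty$, and assume (i) for $j-1$. The preceding paragraph with $i=j-1$ shows that the rule of order $j-1$ holds near $\bar x$, with summands bounded by (6.2). Passing to weak limits gives
$$\operatorname*{Lim\,sup}_{x\to\bar x}N_{j-1}(x;\Omega)\subset N_j(\bar x;\Omega_1)+N_j(\bar x;\Omega_2).$$
The right-hand side is convex. The argument for (6.2), repeated with $x_k=\bar x$, uses only $\mathrm{SNC}_j$ and $(\mathrm Q_j)$ to give (6.2) for $i=j$ at $\bar x$. By weak compactness, the right-hand side is therefore closed, and (6.1) follows.

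For $j=\infty$, estimate (6.2) shows that $N_\infty(\cdot\,;\Omega_1)+N_\infty(\cdot\,;\Omega_2)$ is robust on a neighborhood of $\bar x$ in $\Omega$. In particular, its values there are closed convex cones. They contain $\widehat N(\cdot\,;\Omega)$ by the rule of order one. Proposition 3.2(i) gives (6.1) throughout this neighborhood.

To prove (ii), let $x_k\to\bar x$ in $\Omega$, and let $x_k^*\in N_j(x_k;\Omega)$ be weakly null. By (i) at $x_k$ and (6.2) with $i=j$, for large $k$ we have $x_k^*=u_k^*+v_k^*$ with bounded normals of order $j$ to $\Omega_1$ and $\Omega_2$. Condition $(\mathrm Q_{j+1})$ forces every weak subsequential limit of $(u_k^*,v_k^*)$ to be zero. Both sequences are thus weakly null, and hence norm null. $\triangle$

In particular, SCNC passes to intersections under $(\mathrm Q_2)$. Condition $(\mathrm Q_1)$, which is the one used in [12], is not enough even when one set is a hyperplane.

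**Example 6.2 (a transversal section that destroys SCNC).** For $(a,b,y)\in\ell^2\times\ell^2\times\mathbb R$, put
$$g(a,b,y):=(\|a\|^2+\|b\|^2+y^2)(y-\|a\|^2+\|b\|^2).$$
On $Z(g)$ the gradient is a multiple of $(-2a,2b,1)$, and $\nabla g(0)=0$. By Lemma 5.1, the set $\Omega_1:=Z(\Sigma g)$ is SCNC at the origin, and $\overline N(0;\Omega_1)$ is the $z$-axis. The hyperplane $\Omega_2:=\{y=0\}$ is SCNC, and its normal cone is the $y$-axis. Hence $(\mathrm Q_1)$ holds.

Within this hyperplane, the intersection is $Z(\Sigma g_0)$ with $g_0:=g(\cdot,\cdot,0)$. At the zeros $(e_k/k,e_k/k)\to0$, the gradient of $g_0$ is a nonzero multiple of $(e_k,-e_k)$. By Lemma 5.1(ii), the vectors $(e_k,-e_k,0,0)$ are convexified normals to $\Omega_1\cap\Omega_2$ at points tending to the origin. They are weakly null and have norm $\sqrt2$, so the intersection is not SCNC at the origin.
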